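# Asynchronous Broadcast Optimization of Convex Losses Without Growth Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The broadcast subgradient algorithm of Zhao, Li and Valero converges when the subgradients and the feasible set are bounded. We show that capping its steps at a fixed length removes both conditions, and that no growth condition has to replace them. On a connected network with symmetric link probabilities, and with summable momentum and neighbor coefficients, all nodes converge almost surely to a common minimizer of every real-valued convex problem that has one. Subgradients may be exact, or drawn from random convex losses with a finite $L\log L$ moment at each point. This moment condition is sharp. For rates, we assume $\lambda$-strongly convex losses, finite variance at each point, a step constant above $1/(2\lambda)$, and coefficients at most the squared step size. The mean squared distance is then $O(1/T)$. The expected objective gap, truncated at 1, is $O(1/T)$ at each node's running average and $O(\log T/T)$ at its last iterate. The constants do not depend on how fast the losses grow outside a ball around the solution. With constants that depend on the objective, the truncation can be dropped for exact subgradients or polynomial growth. Without the cap, the critical growth order for exact subgradients is $\|x\|\log\|x\|$.**

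***Index Terms*—Edge computing, decentralized algorithm, random broadcast, unbounded subgradients, almost sure convergence.**

## I. Introduction

Internet of Things (IoT) devices often hold data that is too large or too sensitive to send to a server. Edge nodes can still fit a common model by exchanging estimates with their neighbors. Random broadcast suits this task because it needs no global clock: one node wakes up and transmits, and the nodes that hear it update.

Zhao, Li and Valero [1] built a data analytics scheme on this mechanism. They proved that all nodes converge almost surely to the same minimizer, and they stated an $O(\log T/T)$ rate for strongly convex objectives. Their analysis leaves three difficulties. First, it assumes bounded subgradients and a bounded feasible set, which excludes even unconstrained least squares. Second, these assumptions cannot simply be deleted, because an explicit step on a steep loss can overshoot and diverge. Third, the rate concerns a time average of local objective values, not the quality of the model held by one node. Lifting the bound on the subgradients is posed as future work in [1].

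This raises a question: how much control of the losses, far from the solution, does a broadcast method need? We show that it needs none beyond convexity, once each step is capped at a fixed length. A very large subgradient of a convex function points away from a whole ball around the solution. The resulting progress pays for both the length of the step and the bias caused by the cap.

Section II reviews earlier work, and Section III states the problem. Section IV gives the algorithm and the theorems. Section V describes the edge implementation, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

Broadcast gossip was introduced for averaging in [2] and extended to convex optimization by Nedić [3]. The algorithm of [1] adds momentum and stored subgradients of neighbors. Methods that take many local steps per message need fewer messages [4], [5], but they assume subgradients that are bounded or grow at most linearly. We keep the single local step of [1] and do not address communication complexity.

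For synchronous networks with bounded subgradients, Wu, Yin, Dai and Wang [6] obtain a last-iterate rate of $O(\log T/T)$ under strong convexity, and $O(1/T)$ when the horizon is known. The closest work is by Wu, Yin and Dai [7], who treat unconstrained synchronous problems with strongly convex local objectives. They prove an $O(1/T)$ mean squared distance and an $O(\log T/T)$ last-iterate gap. Their plain method requires linear growth and can diverge on a quartic. Their tamed method requires a known strongly monotone component and a samplewise monotone residual whose second and third moments grow polynomially.

Limiting the length of a step is an established idea. It appears as taming for stochastic differential equations [8] and for stochastic gradient descent with Lipschitz gradients [9]. Mai and Johansson [10] obtain distance bounds for single-sample clipping under polynomial growth. Growth conditions can also be avoided by solving proximal subproblems [11], or asymptotically by expanding truncations, which require coordinated resets [12].

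Our key lemma tests the subgradient inequality at a point displaced from the solution along the subgradient. This device comes from the analysis of the normalized subgradient method for one deterministic function [13], [14]. We also use the weighted average of [15] and adapt the suffix argument of Shamir and Zhang [16].

This paper makes three contributions.

1. Almost sure convergence holds with no boundedness, growth, coercivity or strong convexity assumption, under a sharp pointwise moment condition.
2. For strongly convex losses with finite variance and suitable step sizes, the orders obtained in [7] hold in the broadcast model with no growth condition, the objective gap being truncated. A running average removes the logarithm. Polynomial growth of the objective alone removes the truncation.
3. For the uncapped algorithm of [1] with exact subgradients, we determine the admissible growth up to a constant factor.

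## III. Problem Statement

A connected undirected graph has $m\ge2$ nodes, and $\mathcal N_i$ is the set of neighbors of node $i$. The nodes seek to solve

$$\min_{x\in X}\Big\{F(x):=\sum_{i=1}^mF_i(x)\Big\},\qquad F_i(x)=\mathbb E f_i(x,\xi).\tag{1}$$

The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. Each loss $f_i(\cdot,\xi):\mathbb R^n\to\mathbb R$ is convex, and each $F_i$ is finite. Node $i$ can draw a sample $\xi$ from its own distribution and evaluate a jointly measurable subgradient $g_i(x,\xi)\in\partial f_i(x,\xi)$. The setting of [1] is that of *exact subgradients*, where nothing depends on $\xi$.

Communication follows [3]. At tick $k$, a uniformly chosen node $i_k$ broadcasts. A broadcast from $j$ reaches its neighbor $i$ with probability $p_{ij}=p_{ji}>0$, and $p_{ij}=0$ for non-neighbors. Let $J_k$ be the set of receivers. The pairs $(i_k,J_k)$ are independent and identically distributed. All samples are independent of each other and of these pairs. We write

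$$\delta_i=\mathbb P(i\in J_k)=\frac1m\sum_jp_{ij},\qquad \Gamma_i(k)=\#\{l\le k:i\in J_l\}.$$

## IV. Algorithm

### A. Decentralized algorithm design

Fix $\theta\in(0,1)$, $a>0$ and $\Delta>0$. Let $\operatorname{cap}(v)$ be the projection of $v$ onto the ball of radius $\Delta$ about the origin. The step size is

$$\alpha_{i,k}=\frac{a}{\Gamma_i(k-1)+1},$$

which for $a=1$ is the choice in [1]. A node $i\in J_k$ computes

$$\begin{aligned}y_k^i&=\theta x_{k-1}^{i_k}+(1-\theta)x_{k-1}^i,\\ e_k^i&=-\rho_{i,k}\operatorname{cap}\Big(\sum_{j\in\mathcal N_i}s_k^{ij}\Big)+\beta_{i,k}\operatorname{cap}\big(x_{k-1}^i-x_{k-2}^i\big),\\ x_k^i&=P_X\Big[y_k^i-\operatorname{cap}\big(\alpha_{i,k}\,g_i(y_k^i,\xi_k^i)\big)+e_k^i\Big].\end{aligned}\tag{2}$$

Here $P_X$ is the projection onto $X$, and $s_k^{ij}$ is the latest subgradient that $i$ has received from $j$, initially zero. The coefficients $\rho_{i,k},\beta_{i,k}\ge0$ are determined by the history. For $i\notin J_k$ we set $x_k^i=y_k^i=x_{k-1}^i$ and $e_k^i=0$.

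**Algorithm 1** Capped broadcast algorithm.

**Input:** deterministic points $x_0^i=x_{-1}^i=z_0^i\in X$. At every tick $k$:

1. Node $i_k$ broadcasts its estimate and a subgradient at that estimate.
2. Each receiver $i$ stores the subgradient and applies (2).
3. Each receiver updates its running average, $z_k^i=z_{k-1}^i+\frac{2}{\Gamma_i(k)+1}(x_k^i-z_{k-1}^i)$. The other averages stay unchanged.

**Remark 1.** *Suppose, as in [1], that subgradients are bounded by $G$ and that $X$ has diameter $d_X$. If $\Delta\ge\max\{aG,mG,d_X\}$, the caps never act and (2) is the update of [1]. Theorems IV.1 and IV.2 below therefore contain the corresponding theorems of [1] in this network model.*

### B. Convergence results

**Assumption 1.** *Problem (1) has a minimizer.*

We fix a minimizer $x^*$, write $F^*=F(x^*)$, and put $\bar x_k=\frac1m\sum_ix_k^i$.

**Assumption 2.** *For every $i$ and every fixed $x\in\mathbb R^n$, $\mathbb E\big[\|g_i(x,\xi)\|\ln(1+\|g_i(x,\xi)\|)\big]<\infty$.*

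**Assumption 3.** *For every $i$, $\sum_k(\rho_{i,k}+\beta_{i,k})<\infty$ almost surely.*

Assumption 2 asks for no uniformity in $x$. It holds automatically for exact subgradients and for finite data sets. Assumption 3 is equivalent to the third assumption of [1], because $k\alpha_{i,k}\to a/\delta_i$ almost surely.

**Theorem IV.1.** *Under Assumptions 1–3, for every $\Delta>0$, the iterates of Algorithm 1 are almost surely bounded, and*

$$\sum_{k\ge0}\sum_{i=1}^m\|x_k^i-\bar x_k\|^2<\infty\quad\text{almost surely.}$$

*Proof.* See Appendix B. □

**Theorem IV.2.** *Under Assumptions 1–3, for every $\Delta>0$, all sequences $\{x_k^i\}$ converge almost surely to a common, possibly random, minimizer of (1).*

*Proof.* See Appendix C. □

**Theorem IV.3.** *Suppose that every $f_i(\cdot,\xi)$ is $\lambda$-strongly convex, that $a\lambda>1/2$, and that $\rho_{i,k},\beta_{i,k}\le\alpha_{i,k}^2$. Suppose also that the Lipschitz constant $L_i(\xi)$ of $f_i(\cdot,\xi)$ on the ball $B(x^*,2\Delta)$ satisfies $\mathbb EL_i^2\le G^2$ for every $i$. Then, for every node $i$ and every $T\ge2$,*

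$$\mathbb E\|x_T^i-x^*\|^2\le\frac CT,\tag{3}$$

$$\mathbb E\min\{F(z_T^i)-F^*,1\}\le\frac CT,\tag{4}$$

$$\mathbb E\min\{F(x_T^i)-F^*,1\}\le\frac{C\ln T}T.\tag{5}$$

*The constant $C$ depends only on the network, on $\theta,a,\Delta,\lambda,G$, and on $\max_j\|x_0^j-x^*\|$.*

*If subgradients are exact, or if $F$ grows at most polynomially on $X$, then (4) and (5) hold without truncation, with a constant that also depends on $F$.*

*Proof.* See Appendix D. □

**Theorem IV.4.** *Consider (2) with all caps removed, exact subgradients, and $\rho_{i,k},\beta_{i,k}\le\alpha_{i,k}^2$.*

*(a) Under Assumption 1, the conclusion of Theorem IV.2 holds if, for every $i$,*

$$\limsup_{\|x\|\to\infty}\frac{\|g_i(x)\|}{\|x\|\ln\|x\|}<\frac1{2am}.$$

*(b) Let $c=\big(1+4e/(1-\theta)^2\big)/a$ and $\rho_{i,k}=\beta_{i,k}=0$. On every network there is a problem with $X=\mathbb R$, a unique minimizer and $|g_i(x)|\le c|x|\ln(e+|x|)$, together with a starting point, for which $|x_k^1|\to\infty$ almost surely.*

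*Proof.* See Appendix E. □

**Proposition IV.5.** *Let $\xi\ge-1$ be any random variable with $\mathbb E\xi=0$ and $\mathbb E[|\xi|\ln(1+|\xi|)]=\infty$. Take $X=\mathbb R$, $f_1(x,\xi)=\xi x$, all other losses zero, and $\rho_{i,k}=\beta_{i,k}=0$. Then Algorithm 1 has $\bar x_k\to+\infty$ almost surely. Thus the moment in Assumption 2 cannot be weakened.*

*Proof.* See Appendix E. □

**Remark 2.** *By Lemma A.5, a finite $G$ exists whenever the subgradients have finite variance at each point. A bound that ignores the losses outside a ball must be truncated, because with positive probability a node is still at its starting point at time $T$. The logarithm in (5) is known to be necessary for the single-machine subgradient method in high dimension [17].*

**Remark 3.** *Some lower bound on $a\lambda$ is needed, although [1, Theorem IV.3] states none. This effect is classical [18]. Take two nodes, $X=[-1,1]$, $F_i(x)=\lambda x^2/2$ with $0<\lambda<1/4$, $x_0^i=1$, $a=\Delta=1$ and $\rho_{i,k}=\beta_{i,k}=0$. Every iterate at tick $k$ is at least $\prod_{l\le k}(1-\lambda/l)^2$, which has order $k^{-2\lambda}$. The objective gap is therefore at least of order $k^{-4\lambda}$, and its time average is not $O(\log T/T)$.*

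## V. Implementation: Hybrid Protocol

In the architecture of [1], edge node $i$ serves a finite set $S_i$ of IoT devices, and device $j$ holds a convex function $F_{ij}$. The edge nodes run Algorithm 1 with $F_i=\sum_{j\in S_i}F_{ij}$.

**Algorithm 2** Edge and IoT procedure after a reception.

1. The edge node sends $y_k^i$ to its devices.
2. Each device returns a subgradient of its own function at $y_k^i$.
3. The edge node adds the replies and completes (2).

The cap is applied after aggregation, so the devices and the messages are the same as in [1]. The caps and the running average cost $O(n)$ extra operations per update.

An edge node may instead poll one uniformly chosen device and multiply its reply by $|S_i|$. The sampled losses are convex and finitely many, so Assumption 2 holds. Under Assumptions 1 and 3, both variants therefore converge for unconstrained least squares, $\ell_p$ regression with any $p\ge1$, and Poisson regression with an exponential link.

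## VI. Conclusion

A fixed cap on the step length frees the broadcast algorithm of [1] from its bounded-subgradient and bounded-domain assumptions. Under the hypotheses of Theorem IV.3, its rates do not depend on how steep the losses are outside a ball around the solution. Without the cap, exact subgradients can be allowed to grow only up to order $\|x\|\log\|x\|$. The results are theoretical, and we have not optimized the constants or their dependence on the network. Rates for the case where only the expected losses are strongly convex remain to be studied.

## Appendix A: Lemmas Needed for the Proofs

Let $\Omega_k$ be the history through tick $k$, and write $t_+=\max\{t,0\}$. The constant $C$ may change from line to line. Define

$$V_k(u)=\sum_i\|x_k^i-u\|^2,\qquad D_k^2=V_k(\bar x_k),\qquad R_k=\max_i\|x_k^i-x^*\|,$$

$$\bar\alpha_k=\max_i\alpha_{i,k},\qquad\eta_k=\sum_i|\delta_i\alpha_{i,k}-a/k|.$$

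Note that $V_k(u)=D_k^2+m\|\bar x_k-u\|^2$.

**Lemma A.1** (Robbins and Siegmund [19]). *Let $v_k,b_k,c_k,d_k$ be nonnegative and adapted, with $\mathbb E[v_{k+1}|\Omega_k]\le(1+b_k)v_k+c_k-d_k$ and $\sum_k(b_k+c_k)<\infty$ almost surely. Then almost surely $v_k$ has a finite limit and $\sum_kd_k<\infty$.*

The next two lemmas are variants of estimates in [3].

**Lemma A.2.** *We always have $a/k\le\alpha_{i,k}\le a$, and*

$$\sum_{l\le k}\sum_{i\in J_l}\alpha_{i,l}\le am(1+\ln k),\qquad\sum_l\sum_{i\in J_l}\alpha_{i,l}^2\le2a^2m.$$

*There are events $A_k\in\Omega_{k-1}$ with $\mathbb P(A_k^c)\le Ce^{-\sqrt k/C}$ on which*

$$\Gamma_i(k-1)+1\ge\delta_ik/2\ \text{ for all }i,\qquad\bar\alpha_k\le C/k,\qquad\eta_k\le Ck^{-5/4}.$$

*Moreover, $\mathbb E\eta_k^2\le Ck^{-3}$. In particular, almost surely $\bar\alpha_k=O(1/k)$ and $\sum_k\eta_k<\infty$.*

*Proof.* The successive step sizes used by a node are $a,a/2,a/3,\dots$, which gives the first claims. Put $N_i=\Gamma_i(k-1)+1$. Then $N_i-1$ is binomial with parameters $k-1$ and $\delta_i$, and

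$$\eta_k=\frac ak\sum_i\frac{|N_i-\delta_ik|}{N_i}.$$

Let $A_k$ be the event that $|N_i-\delta_ik|\le\delta_ik^{3/4}/2$ for all $i$. Hoeffding's inequality bounds $\mathbb P(A_k^c)$, and the three estimates on $A_k$ are immediate. For the second moment, use $\mathbb E(N_i-\delta_ik)^2\le Ck$ on $A_k$ and $\eta_k\le am$ elsewhere. The last sentence follows from the Borel–Cantelli lemma and $\sum_k\mathbb E\eta_k<\infty$. □

**Lemma A.3.** *For every convex $W:\mathbb R^n\to\mathbb R$,*

$$\mathbb E\Big[\sum_{i\in J_k}W(y_k^i)\Big|\Omega_{k-1}\Big]\le\sum_i\delta_iW(x_{k-1}^i).$$

*There is $\kappa\in(0,1)$, depending only on the network and $\theta$, such that for every $\Omega_{k-1}$-measurable $u$,*

$$\mathbb E\Big[\sum_i\|y_k^i-u\|^2\Big|\Omega_{k-1}\Big]\le V_{k-1}(u)-\kappa D_{k-1}^2.$$

*Proof.* The first expectation equals $\frac1m\sum_{i,j}p_{ij}W(\theta x_{k-1}^j+(1-\theta)x_{k-1}^i)$. Apply convexity and $p_{ij}=p_{ji}$. For $W=\|\cdot-u\|^2$, the slack in this inequality is exactly

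$$\frac{\theta(1-\theta)}m\sum_{i,j}p_{ij}\|x_{k-1}^i-x_{k-1}^j\|^2.$$

By connectivity, this is at least $\kappa D_{k-1}^2$. Adding the terms of the non-receivers gives the second claim. □

The next lemma is the central estimate. Its right-hand side does not involve the size of the subgradient.

**Lemma A.4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $\lambda$-strongly convex, with $\lambda\ge0$, and $L$-Lipschitz on $B(u,\Delta)$. Let $g\in\partial\varphi(y)$, $t=\|y-u\|$ and $\alpha>0$. For every real $\gamma\le\varphi(y)-\varphi(u)+\lambda t^2/2$,*

$$\|y-\operatorname{cap}(\alpha g)-u\|^2\le t^2-2\alpha\gamma+\min\{b^2,2\Delta b\},\qquad b=\alpha\Big(L+\lambda t+\frac{\gamma_+}\Delta\Big).$$

*Proof.* Put $M=L+\lambda t$. For every $z$,

$$\langle g,y-z\rangle\ge\varphi(y)-\varphi(z)+\tfrac\lambda2\|y-z\|^2.$$

Use this first with $z=u$. If $g\ne0$, use it also with $z=u+\Delta g/\|g\|$, for which $\varphi(z)\le\varphi(u)+L\Delta$ and $\|y-z\|^2\ge t^2-2\Delta t$. The two choices together give

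$$\langle g,y-u\rangle\ge\gamma+\Delta(\|g\|-M)_+.$$

Write $v=\operatorname{cap}(\alpha g)=s\alpha g$ with $0<s\le1$. Expanding the square yields

$$\|y-v-u\|^2\le t^2-2s\alpha\gamma-2\Delta(\|v\|-\alpha M)_++\|v\|^2.$$

Suppose $s=1$. Since $\|v\|\le\Delta$, we have $\|v\|^2-\alpha^2M^2\le2\Delta(\|v\|-\alpha M)_+$. The last two terms therefore sum to at most $\min\{\alpha^2M^2,\Delta^2\}\le\min\{b^2,\Delta b\}$.

Suppose $s<1$. Then $\|v\|=\Delta$ and $-2s\alpha\gamma\le-2\alpha\gamma+2\alpha\gamma_+$. The excess over $t^2-2\alpha\gamma$ is at most

$$2\alpha\gamma_++2\Delta\alpha M-\Delta^2=2\Delta b-\Delta^2\le\min\{b^2,2\Delta b\}.\qquad\square$$

For $r\ge\Delta$, let $L_i^r(\xi)$ be the Lipschitz constant of $f_i(\cdot,\xi)$ on $B(x^*,r)$.

**Lemma A.5.** *(i) There are finitely many deterministic points $w_l$ such that $L_i^r(\xi)\le C\sum_l\|g_i(w_l,\xi)\|$.*

*(ii) Suppose that the losses are $\lambda$-strongly convex, with $\lambda\ge0$, and that $\mathbb EL_i^r<\infty$ for all $i$. There are $\lambda$-strongly convex functions $\psi_i(\cdot,\xi)\le f_i(\cdot,\xi)$, equal to $f_i(\cdot,\xi)$ on $B(x^*,r)$, that are $(L_i^r+\lambda r+\lambda t)$-Lipschitz on every ball $B(x^*,t)$. The function $H_r=\sum_i\mathbb E\psi_i-F^*$ equals $F-F^*$ on $B(x^*,r)$, and*

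$$H_r(x)\ge\tfrac{m\lambda}2\|x-x^*\|^2\qquad(x\in X).\tag{6}$$

*Proof.* Write $\varphi=f_i(\cdot,\xi)$.

(i) Take the points $w_l$ to be $x^*$ and the vertices of a cube containing $B(x^*,2r)$. On that ball, convexity gives

$$-2r\|g_i(x^*,\xi)\|\le\varphi-\varphi(x^*)\le\max_l\|g_i(w_l,\xi)\|\,\|w_l-x^*\|.$$

A convex function with oscillation $K$ on $B(x^*,2r)$ is $(K/r)$-Lipschitz on $B(x^*,r)$.

(ii) Put $q=\frac\lambda2\|\cdot-x^*\|^2$ and $K=L_i^r+\lambda r$. We use the classical Pasch–Hausdorff envelope:

$$\psi_i(x,\xi)=q(x)+\inf_z\{\varphi(z)-q(z)+K\|x-z\|\}.$$

At each interior point of $B(x^*,r)$, the convex function $\varphi-q$ has a subgradient of norm at most $K$, so the infimum is attained at $z=x$. The infimum is therefore a finite, convex, $K$-Lipschitz function that lies below $\varphi-q$ and agrees with it on the ball. Finally, $H_r$ is $m\lambda$-strongly convex and has a local minimum over $X$ at $x^*$, with value zero. This gives (6). □

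Let $h(b)=\min\{b^2,b\}$. This function is nondecreasing, and $h(Kb)\le K^2h(b)$ for $K\ge1$. Define

$$w(\alpha)=\max_i\mathbb E\,h\big(\alpha(1+L_i^r)\big),\qquad\omega_k=\bar\alpha_k^2+w(\bar\alpha_k)+\sum_i\mathbb E\big[\|e_k^i\|+\|e_k^i\|^2\,\big|\,\Omega_{k-1}\big].$$

**Lemma A.6.** *In the setting of Lemma A.5(ii), let $u\in X$ be $\Omega_{k-1}$-measurable with $\|u-x^*\|\le r-\Delta$. Write $V=V_{k-1}(u)$, $D=D_{k-1}$ and $\bar x=\bar x_{k-1}$. Then*

$$\mathbb E[V_k(u)|\Omega_{k-1}]\le V-\frac\kappa2D^2-\frac{2a}k\Big(H_r(\bar x)-H_r(u)+\frac{m\lambda}2\|\bar x-u\|^2\Big)+\mathcal R_k(u),\tag{7}$$

*where*

$$\mathcal R_k(u)=C\big[\eta_k(\sqrt V+V)+\omega_k(1+V+\lambda V^2)\big].$$

*Here $C$ depends only on the network, on $\theta,a,\Delta,\lambda,r$, and on an upper bound for $\max_i\mathbb EL_i^r$.*

*Proof.* The points $y_k^i$ and $\bar x$ lie in $B(u,\sqrt V)$, and $\|y_k^i-\bar x\|\le D$. Put $\Lambda=1+\lambda\sqrt V$ and

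$$\chi_i(x,\xi)=\psi_i(x,\xi)-\psi_i(u,\xi)+\tfrac\lambda2\|x-u\|^2.$$

This function vanishes at $u$ and is $C(1+L_i^r)\Lambda$-Lipschitz on $B(u,\sqrt V)$.

For $i\in J_k$, apply Lemma A.4 with $\gamma=\chi_i(y_k^i,\xi_k^i)$. This is allowed because $\psi_i\le f_i$ with equality at $u$, and $B(u,\Delta)\subseteq B(x^*,r)$. We have

$$b\le C\alpha_{i,k}(1+L_i^r)(1+\Lambda\sqrt V).$$

Let $v_k^i$ be the capped subgradient step, and let $\bar\chi_i=\mathbb E_\xi\chi_i$. Averaging over the fresh sample gives

$$\mathbb E_\xi\|y_k^i-v_k^i-u\|^2\le\|y_k^i-u\|^2-2\alpha_{i,k}\bar\chi_i(y_k^i)+Cw(\bar\alpha_k)(1+V+\lambda V^2).$$

Next, $\bar\chi_i(y_k^i)\ge\bar\chi_i(\bar x)-C\Lambda D$. The projection is nonexpansive, so it and the term $e_k^i$ add at most $2(\sqrt V+\Delta)\|e_k^i\|+\|e_k^i\|^2$ to the squared distance. Summing over the nodes and using Lemma A.3, we obtain

$$\mathbb E[V_k(u)|\Omega_{k-1}]\le V-\kappa D^2+C\bar\alpha_k\Lambda D-2\sum_i\delta_i\alpha_{i,k}\bar\chi_i(\bar x)+C\omega_k(1+V+\lambda V^2).$$

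Young's inequality gives $C\bar\alpha_k\Lambda D\le\frac\kappa2D^2+C\bar\alpha_k^2(1+V)$. Since $|\bar\chi_i(\bar x)|\le C\Lambda\sqrt V$, replacing each $\delta_i\alpha_{i,k}$ by $a/k$ costs at most $C\eta_k\Lambda\sqrt V$. This proves (7). □

## Appendix B: Proof of Theorem IV.1

*Proof.* Assumption 3 and the caps give $\sum_{k,i}\|e_k^i\|<\infty$ almost surely. In this appendix and the next, we use only that the vectors $e_k^i$ are adapted and have this summability property.

Fix an integer $N$. Replace the $e_k^i$ by zero from the first tick at which their accumulated norm would exceed $N$. The modified and original runs coincide on an event whose probability tends to one as $N\to\infty$. We may therefore assume that $\sum_{k,i}\|e_k^i\|\le N$ always. The last term of $\omega_k$ then has a summable expectation.

By Assumption 2 and Lemma A.5(i), the variable $Y=1+L_i^r$ satisfies $\mathbb E[Y\ln Y]<\infty$. Splitting the sum at $k=Y$ gives

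$$\sum_kh(Y/k)\le Y(3+\ln Y),$$

so $\sum_kw(1/k)<\infty$. Lemma A.2 now shows that $\sum_k(\eta_k+\omega_k)<\infty$ almost surely.

Let $u$ be any minimizer, and let $r\ge\Delta+\|u-x^*\|$. Apply (7) with $\lambda=0$. We have $H_r(u)=0$, $H_r(\bar x_k)\ge0$ and

$$\mathcal R_k(u)\le C(\eta_k+\omega_k)\big(1+V_{k-1}(u)\big).$$

By Lemma A.1, almost surely

$$V_k(u)\text{ converges},\qquad\sum_kD_k^2<\infty,\qquad\sum_k\frac{H_r(\bar x_{k-1})}k<\infty.\tag{8}$$

The first two statements prove the theorem. □

## Appendix C: Proof of Theorem IV.2

*Proof.* Almost surely, (8) holds simultaneously for all $u$ in a countable dense subset of the solution set and all admissible integers $r$. Fix such an outcome.

The sequence $\bar x_k$ is bounded, so it lies in $B(x^*,r)$ for some admissible $r$. On this ball, $H_r=F-F^*$. Since $\sum_k1/k=\infty$, we get $\liminf_kF(\bar x_k)=F^*$. Hence some cluster point $x_\infty$ of $\bar x_k$ is a minimizer.

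Since $D_k\to0$, the distance $\|\bar x_k-u\|$ converges for every $u$ in the dense subset. By the triangle inequality, it converges for every minimizer $u$. For $u=x_\infty$, the limit is zero. Thus $\bar x_k\to x_\infty$, and $x_k^i\to x_\infty$ for every $i$. □

## Appendix D: Proof of Theorem IV.3

*Proof.* Take $r=2\Delta$, and write $H=H_r$ and $V_k=V_k(x^*)$. Since $\|e_k^i\|\le2\Delta\alpha_{i,k}^2$ and $\mathbb EL_i^2\le G^2$, we have $\omega_k\le C\bar\alpha_k^2$. In Steps 1–5, constants depend only on the quantities listed in the theorem.

We use twice the following fact, which is proved by induction. If $c>1$ and $0\le v_k\le(1-c/k)v_{k-1}+C/k^2$ for all $k\ge k_0$, then $v_k\le C'/k$, where $C'$ depends only on $c$, $C$, $k_0$ and the initial terms.

**Step 1: Large excursions are rare.** Apply Lemma A.4 with modulus zero, $u=x^*$ and $\gamma=-L_it$. It shows that a capped subgradient step increases the distance to $x^*$ by at most $\alpha_{i,k}L_i$. The increase is also at most $\Delta$. Mixing and projection do not increase the largest distance, so Lemma A.2 gives

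$$R_k\le C+\sum_{l\le k}\sum_{i\in J_l}\min\{\Delta,\alpha_{i,l}L_i(\xi_l^i)\}.$$

In particular, $R_k\le Ck$ for all $k\ge1$.

Conditionally on the broadcast sequence, the summands are independent. Using $e^s\le1+2s$ on $[0,1]$, we obtain

$$\mathbb Ee^{R_k/\Delta}\le C\exp\big(2amG(1+\ln k)/\Delta\big).$$

By Markov's inequality, the complement of the event

$$E_k=A_k\cap\{R_{k-1}\le k^{1/4}\}\in\Omega_{k-1}$$

has probability $O(k^{-q})$ for every $q$.

Let $u$ be admissible in Lemma A.6, and put $V=V_{k-1}(u)$. On $E_k$ we have $V\le C\sqrt k$, $\omega_k\le C/k^2$ and $\eta_k\le Ck^{-5/4}$. Off $E_k$ we have $\mathcal R_k(u)\le Ck^4$. Applying the Cauchy–Schwarz inequality to $\eta_k\sqrt V$, we conclude that

$$\mathbb E\mathcal R_k(u)\le C\big(k^{-2}+k^{-3/2}\sqrt{\mathbb EV}+k^{-5/4}\,\mathbb EV\big).\tag{9}$$

**Step 2: Distance.** Take $u=x^*$. By (6), the parenthesis in (7) is at least

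$$m\lambda\|\bar x_{k-1}-x^*\|^2=\lambda(V_{k-1}-D_{k-1}^2).$$

For large $k$ we have $2a\lambda/k\le\kappa/2$, so the terms in $D_{k-1}^2$ can be dropped. Fix $c\in(1,2a\lambda)$. By (9) and Young's inequality, for all large $k$,

$$\mathbb EV_k\le(1-c/k)\,\mathbb EV_{k-1}+C/k^2.$$

The initial terms are controlled by $R_k\le Ck$. Hence $\mathbb EV_k\le C/k$, which is (3).

**Step 3: A window inequality.** Fix $T\ge2$ and put $s_0=\lceil T/2\rceil$. For $s_0\le k\le T$, define

$$U_k=H(\bar x_k)+\frac{\kappa T}{8a}D_k^2\ge0.$$

Let $s_0\le s\le T$ and $A\in\Omega_s$. Let $u\in X\cap B(x^*,\Delta)$ be $\Omega_s$-measurable, with $\mathbb E\|u-x^*\|^2\le C/T$. For $s\le k\le T$, Step 2 gives $\mathbb EV_k(u)\le C/T$. Then (9) gives $\mathbb E\mathcal R_{k+1}(u)\le C/T^2$.

Multiply (7) at tick $k+1$ by $\mathbf 1_A(k+1)/(2a)$, take expectations, and sum over $k$. For any nonnegative numbers $v_k$,

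$$\sum_{k=s}^T(k+1)(v_k-v_{k+1})\le(s+1)v_s+\sum_{k=s+1}^Tv_k.$$

It follows that

$$\sum_{k=s}^T\mathbb E\big[\mathbf 1_A(U_k-H(u))\big]\le\frac Ta\,\mathbb E[\mathbf 1_AV_s(u)]+\frac{C(T-s+1)}T.\tag{10}$$

Taking $u=x^*$, $s=s_0$ and $A$ the whole space gives

$$\sum_{k=s_0}^T\mathbb EU_k\le C.\tag{11}$$

We also record two pointwise bounds. The Lipschitz estimate of Lemma A.5 and Young's inequality give

$$H(x_k^i)\le H(\bar x_k)+C(1+R_k)D_k\le U_k+\frac{C(1+V_k)}T.\tag{12}$$

Put $\varepsilon=m\lambda\Delta^2/2$. If $x\in X$ and $H(x)<\varepsilon$, then (6) gives $\|x-x^*\|<\Delta$, and so $H(x)=F(x)-F^*$. Consequently,

$$\min\{F(x)-F^*,1\}\le C\min\{H(x),\varepsilon\}\qquad(x\in X).\tag{13}$$

**Step 4: Running average.** By (11) and (12), $\sum_{k=s_0}^T\mathbb EH(x_k^i)\le C$. Summing over dyadic windows gives

$$\sum_{k\le T}k\,\mathbb EH(x_k^i)\le CT.$$

Put $N=\Gamma_i(T)$. If $N\ge1$, then

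$$z_T^i=\frac2{N(N+1)}\sum_{k\le T:\ i\in J_k}\Gamma_i(k)\,x_k^i.$$

For large $T$, we have $N\ge T/C$ on $A_{T+1}$. On that event, every convex function $W$ that is nonnegative on $X$ satisfies

$$W(z_T^i)\le\frac C{T^2}\sum_{k\le T}k\,W(x_k^i).\tag{14}$$

Take $W=H$, and use (13) and the bound on $\mathbb P(A_{T+1}^c)$. This proves (4).

**Step 5: Last iterate.** Put $Q_k=\min\{U_k,\varepsilon\}$ and $j_0=\lceil8/\kappa\rceil$. We may assume $T\ge2j_0$. Let $s\ge s_0$ be such that $j:=T-s+1\ge j_0$.

Apply (10) with $A=\{U_s<\varepsilon\}$, taking $u=\bar x_s$ on $A$ and $u=x^*$ elsewhere. This choice is admissible by (6) and Step 2. On $A$ we have $V_s(u)=D_s^2$ and $H(u)=U_s-\frac{\kappa T}{8a}D_s^2$. Therefore

$$\sum_{k=s}^T\mathbb E[\mathbf 1_A(U_k-U_s)]\le\Big(1-\frac{\kappa j}8\Big)\frac Ta\,\mathbb E[\mathbf 1_AD_s^2]+\frac{Cj}T\le\frac{Cj}T.$$

On $A$ we have $Q_k-Q_s\le U_k-U_s$, and off $A$ we have $Q_k-Q_s\le0$. Hence the suffix averages

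$$S_j=\frac1j\sum_{k=T-j+1}^T\mathbb EQ_k$$

satisfy $S_j\le\mathbb EQ_{T-j+1}+C/T$. Since $(j-1)S_{j-1}=jS_j-\mathbb EQ_{T-j+1}$, we get

$$S_{j-1}\le S_j+\frac C{(j-1)T}.$$

By (11), $S_{T-s_0+1}\le C/T$. Summing over $j$ gives $S_{j_0}\le C\ln T/T$. As the $Q_k$ are nonnegative, $\mathbb EQ_T\le j_0S_{j_0}$. Now (12) and (13) give (5).

**Step 6: Removing the truncation.** Put $t=\|y_k^i-x^*\|$. Strong convexity gives

$$f_i(y_k^i,\xi)-f_i(x^*,\xi)\ge\lambda t^2/2-L_it.\tag{15}$$

*Exact subgradients.* Here $L_i\le G$. Put $\ell=1+2G/\lambda$. If $t\ge\ell$, apply Lemma A.4 with modulus zero and $\gamma=0$. The distance after the capped step is then at most $t+\alpha_{i,k}^2G^2$. If $t<\ell$, that distance is at most $\ell+\Delta$. Thus

$$R_k\le\max\{R_{k-1},\ell+\Delta\}+C\sum_{i\in J_k}\alpha_{i,k}^2.$$

By Lemma A.2, all iterates and averages lie in one deterministic ball. On its intersection with $X$, we have $F-F^*\le C\min\{F-F^*,1\}$. This proves the claim.

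*Polynomial growth.* For every sufficiently large $p\ge3$,

$$F(x)-F^*\le C\big(\min\{F(x)-F^*,1\}+\|x-x^*\|^p\big)\qquad(x\in X).$$

Choose $p$ so that also $pa\lambda\min_i\delta_i\ge32$. We claim that

$$M_k:=\mathbb E\sum_i\|x_k^i-x^*\|^p\le C/k.$$

Work on $E_k$ with $k$ large. Let $i\in J_k$, and write $\alpha=\alpha_{i,k}$ and $L=L_i(\xi_k^i)$. Apply Lemma A.4 with modulus zero and with $\gamma$ equal to the right-hand side of (15). The squared distance after the capped step is at most

$$(1-\alpha\lambda)t^2+2\alpha Lt+2\alpha^2L^2+\frac{\alpha^2\lambda^2t^4}{2\Delta^2}\le\big((1-\alpha\lambda/4)t+2\alpha L\big)^2.$$

The inequality holds because $\alpha\le C/k$ and $\alpha t^2\le Ck^{-1/2}$ on $E_k$. The distance is also at most $t+\Delta$. Including $e_k^i$, we obtain

$$\|x_k^i-x^*\|\le\Big(1-\frac{a\lambda}{4k}\Big)t+Z,\qquad Z=C\min\Big\{\frac{1+L}k,1\Big\}.$$

Here $\mathbb E_\xi Z\le C/k$ and $\mathbb E_\xi Z^p\le C\,\mathbb E_\xi Z^2\le C/k^2$. We use $(s+Z)^p\le s^p+C(s^{p-1}Z+Z^p)$ for $s\ge0$, together with $t^{p-1}\le\tau t^p+C_\tau t^2$ for a small $\tau>0$. For large $k$, these give

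$$\mathbb E_\xi\|x_k^i-x^*\|^p\le\Big(1-\frac{pa\lambda}{16k}\Big)t^p+\frac{Ct^2}k+\frac C{k^2}.$$

Sum over the nodes and apply the first part of Lemma A.3. By Step 1, the event $E_k^c$ contributes $O(k^{-2})$. Therefore

$$M_k\le(1-2/k)M_{k-1}+\frac Ck\,\mathbb EV_{k-1}+\frac C{k^2},$$

and Step 2 gives $M_k\le C/k$.

This proves (5) without truncation. For (4), apply (14) with $W=\|\cdot-x^*\|^p$, and use $\|z_T^i-x^*\|\le CT$ off $A_{T+1}$. This gives $\mathbb E\|z_T^i-x^*\|^p\le C/T$ and completes the proof. □

## Appendix E: Proofs of Theorem IV.4 and Proposition IV.5

*Proof of Theorem IV.4(a).* Subgradients are bounded on bounded sets. Hence there are $0<c<1/(2am)$ and $K\ge e$ such that $\|g_i(x)\|\le cr\ln r$ whenever $r\ge K$ and $\|x-x^*\|\le r$. Put

$$r_k=\max\{K,R_0,\dots,R_k\},\qquad u_k=\ln r_k,\qquad\hat\alpha_k=\max_{i\in J_k}\alpha_{i,k},$$

with $\hat\alpha_k=0$ if $J_k$ is empty. All stored subgradients were evaluated at earlier iterates, so

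$$\|e_k^i\|\le C\hat\alpha_k^2r_{k-1}u_{k-1}.$$

The triangle inequality and $\ln(1+s)\le s$ give

$$u_k\le(1+c\hat\alpha_k+C\hat\alpha_k^2)\,u_{k-1}.$$

By Lemma A.2, $u_k=O(k^{cam})$. Since $2cam<1$, it follows that $\sum_k\hat\alpha_k^2u_{k-1}^2<\infty$ almost surely.

Now let $G_0=\max_i\|g_i(x^*)\|$. Monotonicity of the subdifferential gives $\langle g_i(y),y-x^*\rangle\ge-G_0\|y-x^*\|$. The squared distance after the subgradient step is therefore at most

$$r_{k-1}^2+2\hat\alpha_kG_0r_{k-1}+c^2\hat\alpha_k^2r_{k-1}^2u_{k-1}^2.$$

Taking square roots and adding the bound on $e_k^i$, we find

$$r_k\le(1+C\hat\alpha_k^2u_{k-1}^2)\,r_{k-1}+G_0\hat\alpha_k.$$

Thus $r_k=O(\ln k)$ almost surely. Consequently $\sum_{k,i}\|e_k^i\|<\infty$, and the subgradient steps $\alpha_{i,k}g_i(y_k^i)$ tend to zero.

Fix an integer $\Delta\ge1$. Run the capped recursion with the same broadcasts and with these same vectors $e_k^i$. By Appendices B and C, it converges almost surely to a common minimizer. The two runs coincide on the event that all uncapped subgradient steps have length at most $\Delta$. The union of these events over $\Delta$ has probability one. □

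*Proof of Theorem IV.4(b).* Put $b=(1-\theta)/2$, so that $ca=1+e/b^2$. Let $F_1'(x)=cx\ln(e+|x|)$ and $F_i=0$ for $i\ne1$. The unique minimizer is $0$. Start every node at $e/b$.

We show by induction that, after $\ell-1$ updates of node 1 and until its next update,

$$|x^1|\ge e^\ell/b,\qquad x^j/x^1\in[-b,1]\quad\text{for all }j.$$

This holds initially. The other nodes only form convex combinations, which preserve the interval.

At the $\ell$th update of node 1, its mixed point satisfies $y/x^1\ge1-\theta-\theta b\ge b$. Hence $|y|\ge e^\ell$. The new value is $-(A-1)y$, where

$$A=\frac{ca}\ell\ln(e+|y|)\ge ca.$$

Its modulus is therefore at least $(e/b)|x^1|$. Every other node has modulus at most the old $|x^1|$, so its new ratio lies in $[-b,b]$. This completes the induction. Node 1 updates infinitely often almost surely, so $|x_k^1|\to\infty$. □

*Proof of Proposition IV.5.* The successive steps of node 1 are $v_\ell=\operatorname{cap}(a\xi_\ell/\ell)$, where the $\xi_\ell$ are independent copies of $\xi$. Comparison with an integral gives

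$$\sum_\ell\mathbb Ev_\ell^2\le2a\Delta\,\mathbb E|\xi|<\infty.$$

Hence $\sum_\ell(v_\ell-\mathbb Ev_\ell)$ converges almost surely.

For $\ell\ge a/\Delta$, we have $\mathbb Ev_\ell=-\mathbb E(a\xi/\ell-\Delta)_+$. For large $\xi$, the sum of $(a\xi/\ell-\Delta)_+$ over these $\ell$ is at least a constant multiple of $\xi\ln\xi$. Therefore $\sum_\ell v_\ell=-\infty$ almost surely.

Let $\tilde v_k$ be the step taken by node 1 at tick $k$, or zero if there is none. Lemma A.3 with $u=\bar x_{k-1}$ and Young's inequality give

$$\mathbb ED_k^2\le(1-\kappa/2)\,\mathbb ED_{k-1}^2+C\,\mathbb E\tilde v_k^2.$$

Thus $\sum_k\mathbb ED_k^2<\infty$.

By the symmetry of $p_{ij}$, the changes in $\sum_ix_k^i$ caused by mixing are martingale differences. They are bounded by $2mD_{k-1}$, so their series converges almost surely. The remaining changes sum to $-\sum_\ell v_\ell=+\infty$. □

## References

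[1] L. Zhao, F. Li, and M. Valero, "Hybrid decentralized data analytics in edge computing empowered IoT networks," *IEEE Internet of Things Journal*, 2021.

[2] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, and A. Scaglione, "Broadcast gossip algorithms for consensus," *IEEE Transactions on Signal Processing*, vol. 57, no. 7, 2009.

[3] A. Nedić, "Asynchronous broadcast-based convex optimization over a network," *IEEE Transactions on Automatic Control*, vol. 56, no. 6, 2011.

[4] G. Lan and Y. Zhou, "Asynchronous decentralized accelerated stochastic gradient descent," arXiv:1809.09258, 2018.

[5] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[6] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

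[7] H. Wu, C. Yin, and Y. Dai, "Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods," arXiv:2612.01916, 2026.

[8] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, "Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients," *Annals of Applied Probability*, vol. 22, no. 4, 2012.

[9] M. Eisenmann and T. Stillfjord, "Sublinear convergence of a tamed stochastic gradient descent method in Hilbert space," *SIAM Journal on Optimization*, vol. 32, no. 3, 2022.

[10] V. V. Mai and M. Johansson, "Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness," in *Proc. ICML*, 2021.

[11] H. Asi and J. C. Duchi, "Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity," *SIAM Journal on Optimization*, vol. 29, no. 3, 2019.

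[12] J. Lei and H.-F. Chen, "Distributed stochastic approximation algorithm with expanding truncations," *IEEE Transactions on Automatic Control*, vol. 65, no. 2, 2020.

[13] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[14] B. Grimmer, "Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity," *SIAM Journal on Optimization*, vol. 29, no. 2, 2019.

[15] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[16] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[17] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. COLT*, 2019.

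[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.

[19] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.
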